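# LARGE DEVIATIONS OF MONOTONE STATISTICS IN $\mathbb R^d$ AND THE CRITICAL SPEED $n^{1-2/d}$

Claude

*Autonomous unpublished manuscript*

Sanov's formula is usually proved under continuity or convexity conditions. We show that in $\mathbb R^d$, $d\ge2$, monotonicity can replace them. The sampling law must be regular, a class that contains all laws with independent coordinates or with a nonsingular Gaussian or Student copula, whatever the marginals. For every symmetric, coordinatewise monotone event in $n$ observations, minus the log probability equals $n$ times a Kullback-Leibler number, up to a factor $1\pm\epsilon$ and an error $n^{1-2/d}(\epsilon^{-1}\log n)^C$. For $d\ge3$ the exponent $1-2/d$ cannot be lowered in general, with this or any other rate function. Applications are made to multivariate tests of fit and to multivariate linear combinations of order statistics.

*AMS subject classifications.* Primary 60F10; secondary 62G20, 62G30.

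*Key words and phrases.* Sanov problem, stochastic order, moderate deviations, matching, Anderson-Darling statistic, Bahadur efficiency.

## 1. Introduction and summary.

Let $X_1,\dots,X_n$ be independent observations from a law $F$ on $\mathbb R^d$, $d\ge2$, with empirical measure $\hat F_n$. We use one letter for a law and its distribution function. Thus $F(x)=F(O_x)$, where $O_x=\{y:y\le x\}$ and $\le$ is the coordinatewise order. Put

$$K(G,F)=\int\log(dG/dF)\,dG,\qquad K(\Omega,F)=\inf_{G\in\Omega}K(G,F),\tag{1.1}$$

with $K(G,F)=\infty$ unless $G\ll F$. The Sanov problem is to decide when

$$-\log P(\hat F_n\in\Omega)\sim nK(\Omega,F).\tag{1.2}$$

Such a result is needed for Bahadur efficiencies and, when $\Omega$ moves with $n$, for intermediate efficiencies. All events considered are assumed measurable.

Groeneboom and Shorack (1981), cited below as GS, treated functionals on the line that are $\tau$-continuous on certain sets defined by the weight $-\log t(1-t)$. They also noticed (their Remark 9) that (1.2) survives for weighted Kolmogorov-Smirnov statistics that are not $\tau$-continuous. The one-sided versions of these statistics are monotone in the observations. We ask whether monotonicity alone is enough in higher dimensions, and how small the probability has to be.

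Write $G\preceq H$ if there are random vectors $Y\le Z$ with laws $G$ and $H$. Let $F_x$ be the empirical measure of $x=(x_1,\dots,x_n)$. A set $L\subset\mathbb R^d$ is a *lower set* if it contains $O_y$ for each $y\in L$. A set $\Omega$ of laws is *decreasing* if $G\preceq H$ and $H\in\Omega$ imply $G\in\Omega$. The events $\{\hat F_n\in\Omega\}$ then include every symmetric event that is preserved when coordinates of observations are lowered. We set

$$\Omega^{(n)}=\{G:\ G\preceq F_x\ \text{ for some sample $x$ of size $n$ with }F_x\in\Omega\}.\tag{1.3}$$

This subset of $\Omega$ defines the same event as $\Omega$.

Let $|x|$ be the maximum norm, and consider the following condition on a law, in which $\kappa\ge1$.

**(A)** *The law has a positive density $p$. For each $s\ge0$, $\log p$ is Lipschitz on $\{|x|\le s\}$ with constant $\kappa(1+s)^\kappa$, and $\{|x|>s\}$ has probability at most $\kappa\exp(-s^{1/\kappa})$.*

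We call $F$ *regular* if it is the law of $(\phi_1(Y_1),\dots,\phi_d(Y_d))$, where $Y$ satisfies (A) and the $\phi_k$ are arbitrary nondecreasing functions.

**THEOREM 1.** *Let $F$ be regular. There is a constant $C$, depending only on $d$ and $\kappa$, such that for all $n\ge3$, all $0<\epsilon\le\frac14$ and every decreasing $\Omega$,*

$$(1-\epsilon)\,nK(\Omega^{(n)},F)-\Delta\ \le\ -\log P(\hat F_n\in\Omega)\ \le\ (1+\epsilon)\,nK(\Omega^{(n)},F)+\Delta,\tag{1.4}$$

*where*

$$\Delta=n^{1-2/d}(\epsilon^{-1}\log n)^C.\tag{1.5}$$

**REMARK 1.** The set $\Omega$ may depend on $n$ in any way. Hence (1.2), with $\Omega^{(n)}$ on the right, holds whenever either side is finite and of larger order than $n^{1-2/d}(\log n)^C$. In the plane this threshold is only a power of $\log n$. One formula therefore covers large deviations, moderate deviations above the threshold, and the subexponential rates caused by heavy tails or heavy weights. Passing to $\Omega^{(n)}$ records that a sample cannot move less mass than $1/n$. The left inequality also holds with $K(\Omega,F)$. Since any coordinates may be reversed, increasing events are covered too.

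**REMARK 2.** Regularity does not restrict the marginals. Taking $Y$ Gaussian gives all laws with independent coordinates or a nonsingular Gaussian copula. A nonsingular Student law satisfies (A) after $\operatorname{arsinh}$ is applied to each coordinate. Some condition on the dependence is needed. If $F$ is uniform on a segment of the line $x_1+x_2=0$ and $\Omega$ consists of the laws below some law on that segment, then $P(\hat F_n\in\Omega)=1$ while $K(\Omega^{(n)},F)=\infty$.

The exponent has a simple origin. A sample can be matched with its law by moving points about $n^{-1/d}$, and a smooth shift of that size costs about $n\cdot n^{-2/d}$ in information. This cost cannot be avoided.

**THEOREM 2.** *Let $d\ge3$ and let $F$ satisfy* (A). *There are $c>0$ and finite families $\mathscr L_n$ of lower sets such that the decreasing sets*

$$\Lambda_n=\bigcup_{L\in\mathscr L_n}\{G:G(L)\ge F(L)+cn^{-1/d}\}$$

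*satisfy*

$$P(\hat F_n\in\Lambda_n)\to1\quad\text{and}\quad nK(\Lambda_n,F)\ge2c^2n^{1-2/d}.\tag{1.6}$$

*Moreover,* (1.4) *cannot hold for all decreasing $\Omega$ with $\Delta=o(n^{1-2/d})$, even if $nK(\Omega^{(n)},F)$ is replaced by $\inf_{G\in\Omega}R_n(G)$ for arbitrary functions $R_n$.*

We do not determine the best power of $\log n$ in (1.5), in particular when $d=2$.

For a fixed functional, monotonicity is needed only locally and approximately. An *oriented partition* $\mathscr P$ divides $\mathbb R^d$ into finitely many boxes and chooses, in each box, a direction for each coordinate. Write $G\preceq_{\mathscr P}H$ if $G$ and $H$ have a coupling $(Y,Z)$ in which $Y$ and $Z$ lie in the same box and $Y\le Z$ for the directions of that box.

**THEOREM 3.** *Let $F$ be regular, let $T$ be an extended real functional, and put $\gamma(a)=K(\{G:T(G)\ge a\},F)$. Suppose that for all $c<\infty$ and real $b<a$ there is an oriented partition for which*

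$$K(G,F)\le c,\quad G\preceq_{\mathscr P}H,\quad T(H)\ge a\qquad\text{imply}\qquad T(G)\ge b.\tag{1.7}$$

*Then $\limsup n^{-1}\log P(T(\hat F_n)\ge a)\le-\gamma(a-)$. If also $T$ is weakly lower semicontinuous at every $G\ll F$, then at each continuity point of $\gamma$,*

$$\lim_{n\to\infty}n^{-1}\log P(T(\hat F_n)\ge a)=-\gamma(a).\tag{1.8}$$

We now compare these results with earlier work. The topological approach of Groeneboom, Oosterhoff and Ruymgaart (1979) and GS was carried to stronger topologies, under exponential moment conditions, by Wu (1994), Eichelsbacher and Schmock (2002) and Arcones (2003). Csiszár (1984) obtained the upper bound without topology, but for completely convex sets. The finite sample bounds of Chatterjee and Dembo (2016) need smoothness and a gradient of low complexity. For sums of arbitrary iid real variables, Hahn and Klass (1997) found the exponent within a factor of two. Ćmiel, Inglot and Ledwina (2020) show how differently the standard weighted statistics behave in moderate deviations. We know of no earlier result for all monotone events when $d\ge2$. The exponent $1-2/d$ also occurs in isotonic regression (Han, Wang, Chatterjee and Samworth (2019)), and the example in Theorem 2 follows the lower bounds of Dudley (1982) for lower sets.

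Our basic quantities are, for a sample $x$ of any size $m$ and a point $y$,

$$I(x)=m\inf\{K(G,F):G\preceq F_x\},\qquad\psi(y)=-\log F(y).$$

The empty sample has $I=0$. The following elementary facts are used throughout. Part (ii) shows that $\psi$, the counterpart of the weight in GS, is the price of one observation.

**PROPOSITION 1.** *Let $F$ be any law, and let $x_1,\dots,x_m\in(-\infty,\infty]^d$ have $F(x_i)>0$.*

(i) *The infimum in $I(x)$ is attained by a law $G$ whose density $g=dG/dF$ is nonincreasing and satisfies*

$$I(x)=\sum_i\log g(x_i),\qquad g\le\max_i1/F(x_i).\tag{1.9}$$

(ii) *If $x'$ is obtained by deleting the points with indices in $S$, then*

$$0\le I(x')+\sum_{i\in S}\psi(x_i)-I(x)\le|S|(1+\log m).\tag{1.10}$$

**PROOF.** (i) Put $L_S=\bigcup_{i\in S}O_{x_i}$. By the marriage theorem, $G\preceq F_x$ if and only if $G(L_S)\ge|S|/m$ for all $S$. By Jensen's inequality we may take $g$ constant on the atoms generated by the $O_{x_i}$. So $I(x)$ depends only on the $F$-masses of these atoms, and we have a finite convex program with linear constraints.

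The feasible law $m^{-1}\sum F(\cdot\mid O_{x_i})$ charges every nonnull atom in $\bigcup O_{x_i}$, and hence so does the minimizer. The Kuhn-Tucker conditions give $\log g=c+\sum\lambda_S1_{L_S}$ on this union, with $\lambda_S\ge0$ and with $G(L_S)=|S|/m$ when $\lambda_S>0$. Put $g=0$ elsewhere. Then $g$ is nonincreasing, and

$$\int\log g\,dG=c+\sum\lambda_S|S|/m\le\int\log g\,dF_x\le\int\log g\,dG.$$

This gives the identity in (1.9). It also shows that $g(Y)=g(Z)$ a.s. in an ordered coupling of $G$ and $F_x$. We may therefore truncate $g$ at $\max g(x_i)$. Finally, $g(x_i)F(x_i)\le1$.

(ii) The left inequality follows from the convexity of $K$ and from $K(F(\cdot\mid O_y),F)=\psi(y)$. For the right one, write $G=m^{-1}\sum G_i$ with $G_i(O_{x_i})=1$. Let $G'$ be the average of the $m'=m-|S|$ laws $G_i$ with $i\notin S$. Since $G\ge G_i/m$ and $G\ge(m'/m)G'$,

$$mK(G,F)\ge\sum_{i\in S}\{K(G_i,F)-\log m\}+m'\{K(G',F)-\log(m/m')\}.$$

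Now use $K(G_i,F)\ge\psi(x_i)$ and $m'\log(m/m')\le|S|$. $\square$

Theorem 1 is a consequence of the next two estimates.

**PROPOSITION 2.** *Let $F$, $n$, $\epsilon$ and $\Delta$ be as in Theorem 1, and let $1\le m\le n$. Then*

$$E\exp\{(1-\epsilon)I(X_1,\dots,X_m)\}\le e^{\Delta},\tag{1.11}$$

$$P(\hat F_m\preceq F_x)\ge\exp\{-(1+\epsilon)I(x)-\Delta\}\quad\text{for every sample $x$ of size }m.\tag{1.12}$$

## 2. Applications to tests of fit.

For a statistic $S$, let $\alpha_S(x)=P(S(X_1,\dots,X_n)\ge S(x))$ be the level attained at $x$. Call $S$ decreasing if $F_y\preceq F_x$ implies $S(y)\ge S(x)$. Examples are all weighted suprema and weighted integrals of powers of $(\hat F_n-F)_+$.

By (1.9), $I$ is the log likelihood ratio statistic for $F$ against all laws with nonincreasing density relative to $F$. Indeed, any such density $g'$ has $\sum\log g'(x_i)\le n\int\log g'\,dG\le I(x)$. See Groeneboom and Pyke (1983) for the underlying theory on the line, and Polonik (1998) for estimation under general order restrictions. Up to the error $\Delta$, this one statistic does as well as every choice of weight.

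**COROLLARY 1.** *Under the conditions of Theorem 1, every decreasing statistic $S$ and every sample $x$ satisfy*

$$\alpha_I(x)\le e^{2\Delta}\,\alpha_S(x)^{1-2\epsilon}.\tag{2.1}$$

*If $d\ge3$ and $F$ satisfies* (A), *no statistic in place of $I$ has this property with $\Delta=o(n^{1-2/d})$.*

Theorem 3 applies to two-sided statistics as well.

**COROLLARY 2.** *Let $F$ be regular with continuous marginals, and let $\mu$ be a $\sigma$-finite measure with $\int F^2\,d\mu<\infty$. Then* (1.8) *holds, at each continuity point of $\gamma$, for*

$$T(G)=\int\{G(t)-F(t)\}^2\,d\mu(t).\tag{2.2}$$

**EXAMPLE 1.** (The Anderson-Darling statistic.) Let $F$ be uniform on $(0,1)^d$ and $d\mu=dt/\{F(1-F)\}$. Since $1-F(t)\ge\max(1-t_k)$ and $d\ge2$, Corollary 2 applies. Let $G=(1-\theta)F+\theta F(\cdot\mid O_y)$, where all coordinates of $y$ equal $e^{-\sigma}$. Convexity of $K$, and integration over $t\ge y$, give

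$$K(G,F)\le d\theta\sigma,\qquad T(G)\ge\theta^2(\sigma^d-1).\tag{2.3}$$

If $d\ge3$, take $\theta$ to be a multiple of $\sigma^{-d/2}$ and let $\sigma\to\infty$. This gives $\gamma\equiv0$, so the tail is not exponentially small at any fixed level.

If $d=2$, take $\theta=c/(2\sigma)$. Then $K(G,F)\le c$ and $G\to F$ in total variation, while $\liminf T(G)\ge c^2/4$. Thus $T$ is not $\tau$-continuous on any Kullback-Leibler ball, and the argument of GS is unavailable. Nevertheless (1.8) holds, and $\gamma(a)>0$ for all $a>0$.

To see the positivity, let $u(y)$ be the $L^2(\mu)$ norm of $t\mapsto1\{y\le t\}$. Then $u(y)^2\le\log y_1\log y_2+C$, so $\int e^u\,dF<\infty$. With $g=dG/dF$, Young's inequality gives $u|g-1|\le(g\log g-g+1)+e^u$. By Minkowski's inequality, for every $R$,

$$T(G)^{1/2}\le\int u|g-1|\,dF\le R\int|g-1|\,dF+K(G,F)+\int_{u>R}e^u\,dF.$$

Pinsker's inequality now shows that $T(G)\to0$ as $K(G,F)\to0$.

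## 3. Applications to linear combinations of order statistics.

Let $F$ be carried by $[0,\infty)^d$. We consider two multivariate forms of these statistics. The first is the maximal correlation functional (see Ekeland, Galichon and Henry (2012)),

$$T(G)=\sup E\langle U,Y^+\rangle.\tag{3.1}$$

The supremum is over couplings in which $Y$ has law $G$ and $U$ has a given law on $[0,\infty)^d$, and $Y^+$ is the coordinatewise positive part. If $U$ is uniform on score vectors $c_1,\dots,c_n$, then $T(\hat F_n)=\max_\pi n^{-1}\sum\langle c_i,X_{\pi(i)}\rangle$. The second is

$$T(G)=\sum_{k=1}^r\int_0^1J_k(u)G_k^{-1}(u)\,du.\tag{3.2}$$

Here $J_k\ge0$ is measurable, and $G_k$ is the law of $h_k(Y)$ for a continuous nondecreasing function $h_k\ge0$.

**COROLLARY 3.** *Let $F$ be regular and carried by $[0,\infty)^d$, and let $T$ be given by* (3.1) *or* (3.2). *Then* (1.4) *holds for $\Omega=\{T\ge a\}$, with the order reversed in* (1.3), *uniformly in $a$, the scores and the functions $\phi_k$. For fixed $T$,* (1.8) *holds at each continuity point of $\gamma$.*

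**REMARK 3.** No condition links the scores to the tails of $F$. Corollary 3 of GS, which allows signed scores on the line, needs such a condition. According to their Remark 8, Oosterhoff (1978) dispensed with it for monotone scores. For later univariate results see Boistard (2007) and Gao and Zhao (2011).

## 4. Proofs.

We use the entropy inequality and one of its consequences:

$$\int u\,dG\le K(G,F)+\log\int e^u\,dF,\qquad G(A)\log\frac1{F(A)}\le K(G,F)+\log2.\tag{4.1}$$

Let $K_{\mathscr P}$ be the Kullback-Leibler number computed on a finite partition $\mathscr P$. Each vector of cell counts has probability at most $\exp(-mK_{\mathscr P})$, so

$$E\exp\{mK_{\mathscr P}(\hat F_m,F)\}\le(m+1)^{|\mathscr P|}.\tag{4.2}$$

We also use Bernstein's inequality: a binomial variable with mean $v$ differs from $v$ by more than $(2vu)^{1/2}+u$ with probability at most $2e^{-u}$. Put $h(g)=g\log g-g+1$, so that $K(G,F)=\int h(g)\,dF$.

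We first prove Proposition 2 when $F$ itself satisfies (A). The letters $C,c$ denote positive constants depending only on $d$ and $\kappa$, which may change from line to line. Let $\ell\ge\ell_0\log n$, where $\ell_0$ is a sufficiently large constant. During this proof $\Delta$ denotes a quantity of the form $n^{1-2/d}\ell^C$. It suffices to prove (1.11) and (1.12) with $C/\ell$ in place of $\epsilon$, since we can then take $\ell$ to be a large multiple of $\epsilon^{-1}\log n$.

Integrating over a cube of side $(1+|x|)^{-\kappa}$ just below $x$ gives

$$F(x)\ge c\,p(x)(1+|x|)^{-\kappa d}.\tag{4.3}$$

Hölder's inequality on the shells $j\le|x|<j+1$ then gives, for $0<\theta<1$,

$$\int e^{(1-\theta)\psi}\,dF\le C\sum_{j\ge0}(1+j)^C\exp(-\theta j^{1/\kappa})\le C\theta^{-C}.\tag{4.4}$$

Put $B=\ell^3$ and $\mathbf e=(1,\dots,1)$. By (A), the mass outside $\{|x|\le(3B)^\kappa\}$ is at most $e^{-B}n^{-2}$. Multiply all coordinates by a suitable factor at most $\ell^C$, which affects neither $I$ nor the order. We obtain an integer $M\le\ell^C$ such that, with $D=[-M,M)^d$ and $D^+=[-M-8,M+8]^d$,

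$$F(D^c)\le e^{-B}n^{-2},\qquad\log p\text{ is 1-Lipschitz on }D^+,\qquad\psi(-M\mathbf e)\le\ell^C.\tag{4.5}$$

The last assertion follows from (4.3) and (A), since before rescaling $p\ge c$ somewhere in a fixed bounded box. For bounded $u$ and $|a|\le2$ it follows that

$$\left|\int u(y+a\mathbf e)\,dF(y)-\int u\,dF\right|\le C|a|\int|u|\,dF+2\|u\|_\infty e^{-B}n^{-2}.\tag{4.6}$$

To check this, write the difference as $\int u(y)\{p(y-a\mathbf e)-p(y)\}\,dy$ and split the integral at $|y|=M+4$.

Let $\eta$ be the power of 2 in $(\ell^{-4}/2,\ell^{-4}]$. Let $\mathscr Q_j$ be the partition of $D$ into half-open cubes of side $\eta_j=\eta2^{-j}$. Note that $|\mathscr Q_0|\le\ell^C$.

**PROOF OF (1.11) UNDER (A).** Put $\nu=m(\hat F_m-F)$ and fix $t\ge0$. Let $j^*$ be the first $j\ge0$ with $\eta_j\le n^{-1/d}$. Then $j^*\le C\ell$, and $|\mathscr Q_j|\le e^{C\ell}$ for $j\le j^*$. By (4.2), Bernstein's inequality and a union bound, the following statements hold outside an event of probability $\exp(\ell^C-t)$:

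$$mK_{\mathscr Q_0\cup\{D^c\}}(\hat F_m,F)\le t,\tag{a}$$

$$|\nu(S)|\le C\{(mF(S)(t+k\ell))^{1/2}+t+k\ell\}\tag{b}$$

for all $j\le j^*$, all $k\ge1$ and every union $S$ of $k$ cubes of $\mathscr Q_j$. Assume (a) and (b).

*Step 1: lower sets.* For a Borel lower set $L$ put

$$Z(L)=\int_D\{1_L-F(L\mid\mathscr Q_0)\}\,d\nu,\qquad V=1+m\min\{F(L),1-F(L)\}\le n.$$

We claim that

$$Z(L)\le V^{1/2}\{C(\eta t)^{1/2}+\ell^Cn^{1/2-1/d}\}+C\ell t.\tag{c}$$

Let $L_j$ be the union of the cubes of $\mathscr Q_j$ that meet $L$. Let $\partial_j$ be the union of those that meet both $L$ and $L^c$. Then $\partial_j\subset(L+\eta_j\mathbf e)\setminus(L-\eta_j\mathbf e)$. Applying (4.6) to $1_L$ or $1_{L^c}$ gives $mF(\partial_j)\le C\eta_jV$ for $j\le j^*$. Each diagonal chain $Q,Q+\eta_j\mathbf e,\dots$ contains at most one cube of $\partial_j$, so $\partial_j$ has at most $\ell^C\eta_j^{1-d}$ cubes.

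Let $J\le j^*$ be the first $j\ge0$ with $\eta_j\le V^{-1/d}$. Then $\eta_J\ge\eta V^{-1/d}$. On $D$,

$$1_L-F(L\mid\mathscr Q_0)=\{1_{L_0}-F(L\mid\mathscr Q_0)\}-\sum_{j=1}^J1_{L_{j-1}\setminus L_j}-1_{L_J\setminus L}.$$

The term in braces is an average of indicators of unions of cubes in $\partial_0$. The set $L_{j-1}\setminus L_j$ is a union of cubes of $\mathscr Q_j$ inside $\partial_{j-1}$. Also $-\nu(L_J\setminus L)\le mF(\partial_J)\le CV^{1-1/d}$. Hence (b) gives

$$Z(L)\le C\sum_{j=0}^J\left\{\big(\eta_jV(t+\ell^C\eta_j^{1-d})\big)^{1/2}+t+\ell^C\eta_j^{1-d}\right\}+CV^{1-1/d}.$$

Since $d\ge2$, this is at most $C(\eta Vt)^{1/2}+C\ell t+\ell^CV^{1-1/d}$. As $V^{1-1/d}\le V^{1/2}n^{1/2-1/d}$, we have (c).

*Step 2: samples without outliers.* Suppose all $X_i$ lie in $D^*=\{y\in D:\psi(y)\le B\}$. Write $I=I(X_1,\dots,X_m)$, take $g$ from Proposition 1, and put $f=\log g\le B$. With $\delta=\ell^{-2}$, let $f_0=(-\delta)\vee f\wedge\delta$ and $f_1=f-f_0$. Both functions are nonincreasing. On $Q\in\mathscr Q_0$ define

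$$\tilde f=\int f_0\,dF(\cdot\mid Q)+\sup_Qf_1,$$

and put $\tilde f=-\infty$ off $D$. For $y\in Q$ we have $\sup_Qf_1\le f_1(y-\eta\mathbf e)$. With $u=e^{f_1}-1$, Jensen's inequality on each cube gives

$$\int e^{\tilde f}\,dF\le1+e^\delta\int\{u(y-\eta\mathbf e)-u(y)\}\,dF(y).$$

The function $u$ vanishes where $|f|\le\delta$. Elsewhere $|u|\le|g-1|\le Ch(g)/\delta$. Also $\|u\|_\infty\le e^B$. By (4.1), (a) and (4.6),

$$\sum_i\tilde f(X_i)\le t+m\log\int e^{\tilde f}\,dF\le t+C(\eta/\delta)I+C.\tag{d}$$

Since $f_0=-\delta+\int_{-\delta}^\delta1\{f>s\}\,ds$, (1.9) gives

$$I\le\sum_i\tilde f(X_i)+\int_{-\delta}^\delta Z(\{f>s\})\,ds.\tag{e}$$

Now $h(e^s)\ge cs^2$ for $|s|\le1$. By Markov's inequality, the number $V_s$ attached to $\{f>s\}$ satisfies $V_s^{1/2}\le1+\min(n^{1/2},CI^{1/2}/|s|)$. Splitting at $|s|=n^{-1/2}$ gives $\int_{-\delta}^\delta V_s^{1/2}\,ds\le C\ell(1+I^{1/2})$. By (c) and the choices of $\eta$ and $\delta$, the integral in (e) is at most

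$$C\ell(1+I^{1/2})\{(\eta t)^{1/2}+\ell^Cn^{1/2-1/d}\}+C\delta\ell t\le C(I+t)/\ell+\Delta.$$

Together with (d), this yields $I\le(1+C/\ell)t+\Delta$. Integrating over $t$, we find $\lambda$ with $1-C/\ell\le\lambda\le1-1/\ell$ such that

$$E[e^{\lambda I};\ X_1,\dots,X_m\in D^*]\le e^\Delta\quad\text{for all }m\le n.\tag{f}$$

*Step 3: outliers.* By (4.4) with $\theta=1/(2\ell)$, and by (4.5),

$$\int_{(D^*)^c}e^{\lambda\psi}\,dF\le e^{-B/(2\ell)}\ell^C+e^BF(D^c)\le1/n.$$

Apply the left inequality of (1.10), with $S$ indexing the observations outside $D^*$. Then (f) gives

$$Ee^{\lambda I}\le e^\Delta\sum_k\binom mkn^{-k}\le e^{\Delta+1}.\qquad\square$$

For (1.12) we need a matching lemma. Sharper forms are due to Leighton and Shor (1989), Shor and Yukich (1991), and García Trillos and Slepčev (2015). We give a short proof, by their type of dyadic argument, of the uniform version required here.

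**LEMMA 1.** *Let $\mu$ be a law on the unit cube with density between $1/12$ and $12$, and let $\hat\mu$ be the empirical measure of $1\le m\le n$ observations from $\mu$. With probability at least $1-e^{-\ell}$, there is a coupling of $\mu$ and $\hat\mu$ that moves no mass farther than $C\ell^2m^{-1/d}$.*

**PROOF.** Let $A$ be a large constant. If $m<A\ell$ the assertion is trivial. Otherwise let $J$ be the largest integer with $m2^{-Jd}\ge A\ell$. By Bernstein's inequality, with probability at least $1-e^{-\ell}$, all dyadic cubes $Q$ of levels $j\le J$ satisfy

$$|\hat\mu(Q)/\mu(Q)-1|\le\theta_j\equiv C(\ell2^{jd}/m)^{1/2}\le CA^{-1/2}.$$

Let $\mu_j$ be $\mu$ reweighted on each cube of level $j$ so as to have mass $\hat\mu(Q)$ there. On such a cube, $\mu_j$ and $\mu_{j+1}$ have densities $a+1/24$ and $a+(1+\sigma)/24$. Here $a\ge0$, $\sigma$ has integral zero, and $|\sigma|\le C\theta_{j+1}\le1/2$.

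Leave the part $a$ fixed. Map the density $1+\sigma$ to the constant density by successive conditional distribution functions (the Knothe-Rosenblatt map). The conditional densities are $1+O(\theta_{j+1})$ times the uniform one. Hence no coordinate moves more than $C2^{-j}\theta_{j+1}$, which is at most $C2^{-J}$ because $d\ge2$. Passing from $\mu_J$ to $\hat\mu$ moves mass at most $2^{-J}$. The total distance is at most $C(J+1)2^{-J}\le C\ell^2m^{-1/d}$. $\square$

**PROOF OF (1.12) UNDER (A).** We allow $x_i\in(-\infty,\infty]^d$. Let $S=\{i:\psi(x_i)>B\}$. Since $1+\log n\le B/\ell$, (1.10) gives

$$(1-1/\ell)\Big\{I(x')+\sum_{i\in S}\psi(x_i)\Big\}\le I(x).$$

The event that $X_i\le x_i$ for all $i\in S$ has probability $\exp\{-\sum_S\psi(x_i)\}$, and it is independent of the other observations. So we may assume that $S$ is empty. Write $I=I(x)$ and take $G$ and $g$ from Proposition 1. Then $g\le e^B$ and $mG(D^c)<1$.

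*Step 1: rounding.* For $Q\in\mathscr Q_0$ put $m_Q=\lfloor mG(Q)\rfloor$, and define

$$m'=\sum m_Q,\qquad m_*=m-m'\le\ell^C,\qquad\omega=mG-\sum m_QG(\cdot\mid Q).$$

The measure $\omega$ is nonnegative and has mass $m_*$. Let $\mathcal A$ be the set of samples of size $m'$ whose empirical measure is $\preceq(mG-\omega)/m'$. If $m'=0$, let $\mathcal A$ consist of the empty sample and skip Steps 2 and 3.

Adjoin $m_*$ points below $-M\mathbf e$ to a sample in $\mathcal A$. A set $L_S$ with $S$ nonempty has $mG(L_S)\ge1$, so it meets $D$ and contains the new points. It therefore contains at least $mG(L_S)\ge|S|$ points in all. By the marriage theorem and (4.5),

$$P(\hat F_m\preceq F_x)\ge F^{m'}(\mathcal A)\exp(-\ell^C).\tag{a}$$

*Step 2: a shift.* Independently for each $Q$, draw $m_Q$ observations $Y_i$ from $G(\cdot\mid Q)$. Call $Q$ good if $1/2\le g\le2$ on $Q$. If $Q$ is good and $m_Q\ge1$, then Lemma 1 applies after scaling, and $m_Q\ge cm\eta^dp(y)$ for all $y\in Q$. Hence, with probability at least $1-\ell^Ce^{-\ell}\ge1-1/\ell$, the points in every good cube can be coupled with $m_QG(\cdot\mid Q)$ so that $Y_i$ moves at most $r_1(Y_i)$, where

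$$r_1(y)=\min\{\eta,\ \ell^3(mp(y))^{-1/d}\}.$$

In the other cubes any coupling moves mass at most $\eta$. Let $W=\{g>2\}\cup\{g<1/2\}$, and put

$$r(y)=(1-\operatorname{dist}(y,D))_+\{r_1(y)+\eta(2-\operatorname{dist}(y,W))_+\},\qquad\varphi(y)=y-r(y)\mathbf e.$$

On $D$ we have $r\ge r_1$, and $r\ge\eta$ on the cubes that are not good. So on the event above, $\varphi(Y_i)$ lies below all the mass coupled with $Y_i$. Let $\Pi$ be the law of the points $\varphi(Y_i)$ listed in uniformly random order. We have shown that

$$\Pi(\mathcal A)\ge1-1/\ell.\tag{b}$$

Let $W'=\{\operatorname{dist}(\cdot,W)<2\}$. By (4.5), $r+|\nabla r|\le C(r_1+\eta1_{W'})1_{D^+}\le C\eta$ a.e. Thus $\varphi$ is a bi-Lipschitz bijection with Jacobian $1-\mathbf e\cdot\nabla r$. The function

$$w(y)=\log p(y)-\log p(\varphi(y))-\log(1-\mathbf e\cdot\nabla r(y))$$

satisfies $|w|\le C(r+|\nabla r|)$ and $\int e^{-w}\,dF=1$.

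Since $g$ is nonincreasing, $W'$ lies in the union of $\{g>2\}+2\mathbf e$ and $\{g<1/2\}-2\mathbf e$. By (4.6), $mF(W')\le CmF(W)+C\le CI+C$. Also $\int_{D^+}p^{1-2/d}\le\ell^C$ by Hölder's inequality. Therefore

$$m\int w^2\,dF\le\Delta+C\eta^2I.$$

We have $\int w\,dF=\int(w+e^{-w}-1)\,dF\le\int w^2\,dF$ and $|\ell w|\le1$. Applying (4.1) to $\ell w$ gives

$$m\int w\,dG\le I/\ell+2\ell m\int w^2\,dF\le CI/\ell+\Delta.\tag{c}$$

*Step 3: the information in $\Pi$.* The images $\varphi(Q)$ are disjoint, so the change of variables formula gives

$$K(\Pi,F^{m'})=\log\frac{\prod m_Q!}{m'!}-\sum m_Q\log G(Q)+\int(\log g+w)\,d(mG-\omega).$$

By Stirling's bounds and $G(Q)\ge m_Q/m$, the first two terms total at most

$$|\mathscr Q_0|(1+\log n)+m'\log(m/m')\le\ell^C.$$

The density $\omega'=d\omega/dF$ is at most $mg$. Hence

$$-\int\log g\,d\omega\le\int\omega'\log(m/\omega')\,dF\le m_*\log m+1.$$

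Also $|\int w\,d\omega|\le m_*$. With (c), we obtain $K(\Pi,F^{m'})\le(1+C/\ell)I+\Delta$. By (b) and the second part of (4.1),

$$-\log F^{m'}(\mathcal A)\le(1+C/\ell)I+\Delta.$$

Now (a) gives (1.12). $\square$

**PROOF OF PROPOSITION 2.** Let $X=\phi(Y)$, where $Y$ satisfies (A) and $\phi$ acts coordinatewise. Up to a null set, $\{y:\phi(y)\le x\}$ is an orthant with a corner $x^*\in[-\infty,\infty]^d$. Since $I$ depends only on the masses of the atoms generated by the orthants, $I_X(x)=I_Y(x^*)$ for any sample $x$. The probabilities in (1.12) for $(X,x)$ and $(Y,x^*)$ also agree. If some corner has a coordinate $-\infty$, then $I=\infty$ and (1.12) is trivial. Thus (1.12) carries over. Since $\phi(y)^*\ge y$, we have $I_X(\phi(y))\le I_Y(y)$, and (1.11) carries over too. $\square$

**PROOF OF THEOREM 1.** By (1.3), $nK(\Omega^{(n)},F)=\inf\{I(x):F_x\in\Omega\}$. The left inequality follows from (1.11) and Markov's inequality. If $F_x\in\Omega$, then $\{\hat F_n\preceq F_x\}\subset\{\hat F_n\in\Omega\}$, so (1.12) gives the right inequality. $\square$

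**PROOF OF THEOREM 2.** Consider the cubes $Q_k=s(k+(0,1]^d)$, $k\in\mathbb Z^d$, with $s=c_1n^{-1/d}$. Let $\mathscr C$ consist of those inside $[-1,1]^d$ with $\sum k_j=0$. For small $c_1$ and large $n$, $|\mathscr C|$ is of order $n^{1-1/d}$, and $c_2\le nF(Q)\le1/2$ for all $Q\in\mathscr C$, with $c_2>0$.

Let $L^0$ be the union of all $Q_k$ with $\sum k_j<0$. The union of $L^0$ with any subfamily of $\mathscr C$ is a lower set, and these sets form $\mathscr L_n$. Choose the subfamily of occupied cubes, and let $N$ be its size. For the resulting $L$,

$$n(\hat F_n-F)(L)\ge n(\hat F_n-F)(L^0)+N/2.$$

The first term is $O_P(n^{1/2})$. The mean of $N$ is of order $n^{1-1/d}$, and its variance is at most $n$ by the Efron-Stein inequality. Since $d\ge3$, this proves the first part of (1.6) for small $c$. The second part is Pinsker's inequality.

Suppose (1.4) held with $\inf_\Omega R_n$ and $\Delta=o(n^{1-2/d})$. Applied to $\Lambda_n$, it would give $\inf_{\Lambda_n}R_n\le o(n^{1-2/d})$. One of the finitely many decreasing sets whose union is $\Lambda_n$ has the same infimum. Its probability would therefore be $\exp\{-o(n^{1-2/d})\}$. But by Hoeffding's inequality each of these sets has probability at most $\exp(-2c^2n^{1-2/d})$. $\square$

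**PROOF OF THEOREM 3.** We first check that $F$, conditioned on a box of positive mass, is regular. The preimage of a box under $\phi$ is a box, so we may suppose that $F$ satisfies (A). Map $\mathbb R$ onto each side of the box by whichever of

$$u,\qquad a+\log(1+e^u),\qquad b-\log(1+e^{-u}),\qquad a+(b-a)/(1+e^{-u})$$

is appropriate. These maps and the logarithms of their derivatives are Lipschitz, so the Lipschitz condition in (A) is inherited, with a new $\kappa$. If the new variable has norm above $s$, then the old one either has norm above $s-C$ or lies within $Ce^{-s}$ of a face. By (4.3), $p$ grows at most polynomially, so the tail condition is inherited too.

Fix $b<a$ and $c<\gamma(b)$, and take $\mathscr P$ from (1.7). In each occupied box $Q$, let $G_Q$ be the minimizer of Proposition 1 for the observations in $Q$, the law $F(\cdot\mid Q)$ and the directions of $Q$. Let $I_Q$ be the corresponding value of $I$. The law $G=\sum\hat F_n(Q)G_Q$ satisfies

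$$G\preceq_{\mathscr P}\hat F_n,\qquad nK(G,F)=nK_{\mathscr P}(\hat F_n,F)+\sum_QI_Q.$$

Given the cell counts, the subsamples are independent. Hence (1.11) and (4.2) give $E\exp\{(1-\epsilon)nK(G,F)\}\le e^{o(n)}$ for fixed $\epsilon$.

If $T(\hat F_n)\ge a$, then $K(G,F)>c$, since otherwise (1.7) would give $\gamma(b)\le c$. Apply Markov's inequality, and then let $\epsilon\downarrow0$, $c\uparrow\gamma(b)$ and $b\uparrow a$. This proves the upper bound.

If $T(G)>a$ and $K(G,F)<\infty$, lower semicontinuity gives a weak neighborhood of $G$ on which $T>a$. Sanov's lower bound for open sets yields $\liminf n^{-1}\log P(T(\hat F_n)\ge a)\ge-\gamma(a+)$. $\square$

**PROOF OF COROLLARY 1.** By (1.12), $\alpha_S(x)\ge\exp\{-(1+\epsilon)I(x)-\Delta\}$. By (1.11), $\alpha_I(x)\le\exp\{-(1-\epsilon)I(x)+\Delta\}$. Eliminating $I(x)$ gives (2.1).

Under the conditions of Theorem 2, with probability tending to one, some decreasing statistic $\hat F_n(L)$ with $L\in\mathscr L_n$ attains a level at most $\exp(-2c^2n^{1-2/d})$. But any fixed statistic attains a level above $1/2$ with probability at least $1/2$. This proves the second assertion. $\square$

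**PROOF OF COROLLARY 2.** Divide each axis into $k$ intervals of marginal probability $1/k$, and give every box the usual orientation. If $K(G,F)\le c$, then by (4.1) each of these intervals has marginal $G$-probability at most $\theta=(c+\log2)/\log k$. If also $G\preceq_{\mathscr P}H$, then $H(t)\le G(t)\le H(t)+d\theta$ for all $t$. Treating the positive and negative parts in (2.2) separately gives

$$T(G)\ge T(H)-\int\min(F^2,2d\theta F)\,d\mu.$$

The integral tends to zero as $k\to\infty$, so (1.7) holds. Every $G\ll F$ has a continuous distribution function, and Fatou's lemma gives lower semicontinuity there. Apply Theorem 3. $\square$

**PROOF OF COROLLARY 3.** Both functionals are nondecreasing for $\preceq$. After the coordinates are reversed, Theorem 1 applies, and (1.7) holds with a single box. Truncating $U$ and $Y^+$ shows that (3.1) is a supremum of weakly continuous functionals. For (3.2), weak convergence implies convergence a.e. of the quantile functions, and Fatou's lemma applies. So both functionals are lower semicontinuous, and Theorem 3 gives (1.8). $\square$
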